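# A Consistency Threshold for the Variance-Constrained Bayesian Accelerated Failure Time Cure Rate Model

Claude

*Autonomous unpublished manuscript*

SUMMARY

Ghosh and Krachey (2021) model the error in an accelerated failure time cure model as a normal mixture whose mixing variance is $k_0$ times its kernel variance. They prove posterior consistency for compactly supported mixing distributions. We study how far compact support can be relaxed when a Dirichlet process prior is conditioned on this constraint. Censoring is independent, the finite-dimensional parameters stay bounded, and the base measure has a regularly varying log-density. The regression coefficients and the error density remain consistent, but the error variance need not. With standard normal errors, no covariates, exponential censoring and a normal base measure, its posterior converges to $k_0+1$ instead of 1, provided both values are interior to the prior range. In the same example the cure fraction is underestimated by an amount of exact order $1/\log n$. For sub-Gaussian errors in the model, large $k_0$ and two classes of designs, we find the order of the base measure tail that separates consistency from inconsistency. With continuous covariates that affect incidence, the critical tail is log-normal. In saturated designs it depends on the censoring, and under bounded follow-up every base measure in our class fails.

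Keywords and phrases: Dirichlet process; Hankel determinant; Identifiability constraint; Long-term survival; Posterior inconsistency.

AMS Classification: 62G20; 62C10; 62N02

## 1 Introduction

A location mixture of normal densities does not always determine its kernel variance, because a normal factor can be moved from the mixing distribution into the kernel. In their cure rate accelerated failure time (CRAFT) model, Ghosh and Krachey (2021) remove this ambiguity by fixing the ratio $k_0$ of the mixing variance to the kernel variance. Extending Ghosh and Ghosal (2006), they obtain posterior consistency for all parameters when the mixing distribution and the base measure have compact support.

A compactly supported distribution has no normal factor, so their theorem does not reach the cases for which the constraint is needed. The simplest such case is a log-normal failure time. A standard normal error belongs to the model for every $k_0$, with kernel variance $1/(k_0+1)$ and a normal mixing distribution. It can also be imitated by a single kernel of variance 1, together with a remote atom of small weight that supplies the required mixing variance. The imitation has error variance $k_0+1$. We show that the posterior can prefer it.

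Posterior convergence of mixing distributions was established by Nguyen (2013) for a known kernel. Bariletto et al. (2026) treat an unknown common scale, and Ascolani (2026) gives nearly optimal rates at finite mixtures. These works assume a compact location space and impose no variance constraint. Among negative results, the closest in spirit is that of Diaconis and Freedman (1986), in which a Cauchy base measure makes a location parameter inconsistent. Other examples concern the number of components (Miller and Harrison, 2013), the variance in a sequence model (Finocchio and Schmidt-Hieber, 2019), and the tail of a prior on the Dirichlet precision (Linero, 2026). We know of no earlier result on whether a posterior respects an identifying variance constraint.

In this paper, we first show that inconsistency can occur only when the true mixing distribution has a normal factor. For sub-Gaussian errors we then locate the threshold at which it occurs, and we quantify its effect on the cure fraction. In all our examples the model is identifiable and correctly specified, and the truth lies in the Kullback–Leibler support of the prior.

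The main new tool is an upper bound on the prior mass near the truth. For a normal base measure it is $\exp(-c\log^2 n)$, which matches the order of the lower bound of Ghosal and van der Vaart (2001). Its proof combines moment determinants, used for mixtures by Lindsay (1989), with the Mecke formula for the gamma process. Excluding a set by comparing prior masses is a standard device; see Castillo (2008) and Ascolani (2026).

Section 2 describes the model and states the results. Section 3 applies them to common priors and censoring laws, and Section 4 concludes. The proofs are in the Appendices.

## 2 The CRAFT Model with Unbounded Mixing Distribution

A subject with covariate $Z=z\in\mathbb R^d$ is susceptible with probability
$$p(\tilde\gamma,z)=\{1+\exp(-\tilde\gamma^\top\tilde z)\}^{-1},\qquad \tilde z=(1,z^\top)^\top,\quad \tilde\gamma=(\gamma_0,\gamma^\top)^\top .$$
The case $d=0$ is allowed. A susceptible subject has $\log T=\beta^\top z+\epsilon$, and any other subject has $T=\infty$. The data $O$ are $n$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$.

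Let $\phi_s$ be the $N(0,s)$ density. The error density is $g_\theta=\phi_s*H$, subject to the constraint
$$s=s(H)=\operatorname{Var}(H)/k_0,\qquad\text{so that}\qquad \sigma_\epsilon^2=\operatorname{Var}(\epsilon)=(k_0+1)s. \tag{2.1}$$
The parameter is $\theta=(\beta,\tilde\gamma,H)$. True values carry an asterisk and satisfy (2.1).

Ghosh and Krachey specify a product prior for $H$ and $\sigma^2_\epsilon$ and also require (2.1). We reconcile the two by conditioning on the constraint. Thus $(\beta,\tilde\gamma)$ is independent of $H$, and
$$\Pi(dH)\propto\pi\{s(H)\}\,\mathrm{DP}_\alpha(dH), \tag{2.2}$$
where $\pi$ is the density specified for $s$ and $\mathrm{DP}_\alpha$ is the Dirichlet process with base measure $\alpha$. We assume the following throughout.

(A1) $Z$ is bounded and $E(\tilde Z\tilde Z^\top)$ is nonsingular. The censoring time $C\in(0,\infty)$ is independent of $(T,Z)$.

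(A2) The prior of $(\beta,\tilde\gamma)$ has a positive continuous density on a compact box, and the truth is interior to the box. The function $\pi$ is bounded, continuous and positive on $(s_-,s_+)$ and zero elsewhere, where $0<s_-<s_*<s_+<\infty$.

(A3) The base measure has density $\alpha_0e^{-\psi(|\mu|)}$, where $\psi\ge0$ is nondecreasing and regularly varying at infinity. Also $\int\log(2+|\mu|)\,\alpha(d\mu)<\infty$.

Normal, Laplace and Student base measures satisfy (A3).

### 2.1 Consistency of the Regression Coefficients

**Definition 2.1.** A distribution has a *normal factor* if it equals $H*N(0,v)$ for some distribution $H$ and some $v>0$. The posterior *converges to* a point or set if the posterior probability of each open set containing it tends to one almost surely. Mixing distributions carry the weak topology.

Put
$$\mathcal S=\{(s,H):\ s_*\le s\le s_+,\ H*N(0,s-s_*)=H_*\}.$$

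**Theorem 1.** *Under (A1)–(A3), the model is identifiable and $\theta_*$ is in the Kullback–Leibler support of $\Pi$. The posterior of $(\beta,\tilde\gamma,s,H)$ converges to $\{(\beta_*,\tilde\gamma_*)\}\times\mathcal S$. In particular, it is consistent for $\beta$, for $\tilde\gamma$ and, in $L_1$, for the error density. If $H_*$ has no normal factor, it is also consistent for $\sigma^2_\epsilon$ and $H$.*

Only one point of $\mathcal S$ satisfies (2.1). The following bound, of the type due to Bahadur and Savage (1956), shows that no procedure can exclude the other points uniformly.

**Proposition 2.1.** *Let $(s,H)\in\mathcal S$ with $s>s_*$. For every $n$ and every estimator $\hat\sigma^2$,*
$$\sup_\theta E_\theta|\hat\sigma^2-\sigma_\epsilon^2|\ge (k_0+1)(s-s_*)/2 .$$
*This remains true if the supremum is restricted to any total variation neighborhood of the true law.*

### 2.2 The Threshold for the Error Variance

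Suppose now that
$$g_*=\phi_{s_0}*Q,\qquad \int e^{\mu^2/v}\,Q(d\mu)<\infty\ \text{ for some }v>0,\qquad k_0>\frac{\operatorname{Var}(Q)}{s_0},\qquad s_0<s_+ . \tag{2.3}$$
For every such $k_0$ the model is correctly specified, with
$$\sigma^2_{\epsilon*}=s_0+\operatorname{Var}(Q),\qquad s_*=\frac{\sigma^2_{\epsilon*}}{k_0+1}<s_0,\qquad H_*=Q*N(0,s_0-s_*).$$

A remote atom of $H$ removes some observed failures. Whether the incidence model can compensate depends on the design. We consider two cases.

(N) $\exp(\gamma_*^\top Z)$ is not almost surely an affine function of $Z$.

(S) For $\kappa>1$ close to 1 there is $\tilde\gamma(\kappa)$ with $p(\tilde\gamma(\kappa),Z)=\kappa\,p(\tilde\gamma_*,Z)$ almost surely, and $\tilde\gamma(\kappa)\to\tilde\gamma_*$ as $\kappa\downarrow1$.

Condition (N) holds if $Z$ has a density and $\gamma_*\ne0$. It reflects the identifying power of the logistic link noted by Li et al. (2001). Condition (S) holds if $\gamma_*=0$. It also holds in saturated designs, where $Z$ takes $d+1$ values, as with one sample or with indicators of treatment arms.

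Let $G(y)=P(\log C\ge y)$ and $\ell(t)=\sup\{y\ge0:G(y)\ge e^{-t}\}$, with $\sup\emptyset=0$. Define
$$r(t)=\begin{cases}e^t&\text{under (N)},\\ \min\{e^t,\ \sqrt t+\ell(t)\}&\text{under (S)},\end{cases}\qquad\qquad \lambda(t)=t^2+t\,\psi(\sqrt t).$$
For $t$ of order $\log n$, $r(t)$ is the distance at which an atom can carry variance unseen, and $\psi\{r(t)\}$ is its cost in log prior probability. The function $\lambda(t)$ is the cost of fitting the data with the true kernel variance.

**Theorem 2.** *Assume (A1)–(A3), (2.3), and either (N) or (S).*

*(a) If $\psi\{r(t)\}/\lambda(t)\to\infty$ as $t\to\infty$, the posterior of $(\sigma_\epsilon^2,H)$ is consistent.*

*(b) If $\psi\{r(t)\}/\lambda(t)\to0$, there is $s_1>0$, not depending on $k_0$ or $\pi$, such that*
$$\Pi\{\sigma_\epsilon^2>(k_0+1)s_1\mid O\}\to1\quad\text{almost surely}.$$
*Hence the posterior is inconsistent for all sufficiently large $k_0$.*

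*(c) If $\psi\{r(t)\}/\lambda(t)\to0$ and the integral in (2.3) is finite for every $v>0$, then the posterior of $(\sigma_\epsilon^2,H)$ converges to $((k_0+1)s_0,\,Q)$. Hence it is inconsistent for every $k_0>\operatorname{Var}(Q)/s_0$.*

Part (c) covers every compactly supported $Q$. It therefore applies to each error density in Ghosh and Krachey's theorem, as soon as $k_0$ exceeds the value that matches $Q$.

### 2.3 The Effect on the Cure Fraction

The posterior of the cure fraction is consistent by Theorem 1, but the hidden mass biases it. Let
$$\xi(\theta)=E\,p(\tilde\gamma,Z)-E\,p(\tilde\gamma_*,Z)$$
be the amount by which $\theta$ understates the marginal cure fraction.

**Theorem 3.** *Assume (S) and the conditions of Theorem 2(c), and let $\psi$ have a positive index of regular variation. Then, for some $K<\infty$,*
$$\Pi\{(\log n)^{-K}\le\xi(\theta)\le K/\log n\mid O\}\to1\quad\text{almost surely}.$$
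*Suppose also that $Q$ has finite support, $\ell(t)=O(\sqrt t)$ and $\liminf_{x\to\infty}\psi(x)/x^2>0$. Then the lower bound can be replaced by $c/\log n$ for some $c>0$.*

Under these conditions, an equal-tailed credible interval of any fixed level almost surely misses the true cure fraction for all large $n$.

## 3 Illustrations using Common Priors and Censoring Laws

Under (N), Theorem 2(a) applies when $\psi(x)/\log^2x\to\infty$, and Theorem 2(b) applies when $\psi(x)/\log^2x\to0$. Indeed, $\lambda(t)\sim t^2$ if $\psi$ has index zero, while $\psi(e^t)$ grows exponentially if the index is positive.

Under (S), bounded, exponential, Weibull and log-normal censoring times all have $\ell(t)=O(\sqrt t)$. Then $\psi\{r(t)\}/\lambda(t)=O(1/t)$, so Theorem 2(b) applies to every base measure satisfying (A3). For a normal base measure it applies whenever $C$ has moments of all orders, since then $\ell(t)=o(t)$.

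Table 1 lists the outcomes for standard normal errors, for which $Q$ is a point mass and $s_0=1$.

Table 1: Posterior limit of $\sigma^2_\epsilon$ for standard normal errors, when $s_-<1/(k_0+1)$ and $s_+>1$. The true value is 1.

| Base measure | (N), any censoring | (S), bounded or exponential $C$ | (S), Pareto $C$ | (S), $P(C>x)\sim1/\log x$ |
|---|---|---|---|---|
| Student | $k_0+1$ | $k_0+1$ | $k_0+1$ | $k_0+1$ |
| Laplace | 1 | $k_0+1$ | $k_0+1$ | 1 |
| Normal | 1 | $k_0+1$ | at the threshold; not decided | 1 |

For the normal base measure under (S) with bounded or exponential censoring, Theorem 3 shows that the error in the cure fraction has exact order $1/\log n$.

## 4 Conclusion

For the prior (2.2) under (A1)–(A3), compact support is unnecessary for the regression coefficients and the error density. It cannot be dropped for the error variance and the mixing distribution. The reason is that the constraint is not preserved under weak limits, and the posterior can satisfy it with mass that the data do not see.

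Some cases remain open. Theorem 2 does not cover ratios $\psi\{r(t)\}/\lambda(t)$ that tend to neither zero nor infinity, errors that are not sub-Gaussian, or designs satisfying neither (N) nor (S). For $Q$ outside the class in part (c), inconsistency is proved only for large $k_0$. Our results concern the Dirichlet process model and not the fixed-knot approximation that Ghosh and Krachey use for computation.

## A Proofs of Theorem 1 and Proposition 2.1

Constants $K,c>0$ do not depend on $n$ or $\theta$. Constants $D$ are in addition independent of $k_0$ and $\pi$. All may change from line to line. Inequalities involving $n$ are asserted for $n$ beyond a threshold, which may depend on $k_0$ and $\pi$. By regular variation, multiplying the argument of $\psi$ or $\lambda$ by a constant does not change its order of growth, and $\lambda$ grows at most polynomially.

Fix $\tau$ with $G(\tau)>0$. Let $P_\theta$ be the law of $(\log X,\Delta,Z)$, and put
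$$u_\theta(y,z)=p(\tilde\gamma,z)\,g_\theta(y-\beta^\top z),\qquad \delta(\theta)=E\int|u_\theta-u_*|(y,Z)\,G(y)\,dy .$$
The functions $u_\theta$ are uniformly bounded and uniformly Lipschitz in $(y,z)$. Failures contribute $\delta(\theta)$ to the $L_1$ distance between $P_\theta$ and $P_*$. By Fubini's theorem, censored observations contribute at most $\delta(\theta)$. Hence the total variation distance is at most $\delta(\theta)$.

Under $\mathrm{DP}_\alpha$ we write $H=\Gamma/\Gamma(\mathbb R)$, where $\Gamma=\sum_iw_i\delta_{\mu_i}$ and the points $(w_i,\mu_i)$ form a Poisson process with intensity
$$\nu(dw,d\mu)=w^{-1}e^{-w}\,dw\,\alpha(d\mu).$$
The total mass $\Gamma(\mathbb R)$ is independent of $H$ (Ferguson, 1973).

**Lemma A.1.** *There is $D$, depending only on $\alpha$, with the following property. Let $H^\circ=\sum_{i=1}^Nw_i\delta_{\mu_i}$ be a distribution on $[-R,R]$, with $R\ge1$, and let $0<\varepsilon\le1/(DNR^4)$. With $\mathrm{DP}_\alpha$-probability at least*
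$$\exp\Big\{-DN\log(1/\varepsilon)-\sum_i\psi(|\mu_i|+1)\Big\},$$
*we have $|\int f\,d(H-H^\circ)|\le DNR^4\varepsilon$ for all $f$ with $|f|\le1+\mu^2$ and $|f'|\le2(1+|\mu|)$.*

**Proof of Lemma A.1**

Call a Poisson point large if $w(1+\mu^2)>\varepsilon$. The set of large points has intensity at most
$$\int\Big\{1+\log\frac{1+\mu^2}{\varepsilon}\Big\}\,\alpha(d\mu)\le D\log(1/\varepsilon).$$
Each box $(w_i+\varepsilon,w_i+2\varepsilon]\times[\mu_i,\mu_i+\varepsilon]$ lies in this set and has intensity at least $D^{-1}\varepsilon^2e^{-\psi(|\mu_i|+1)}$. Consider the event that there are exactly $N$ large points and that they can be matched to the $N$ boxes. Its probability is at least $\varepsilon^D/N!$ times the product of the box intensities, and $N!\le\varepsilon^{-N}$.

Independently, the sum of $w(1+\mu^2)$ over the other points has mean at most $\varepsilon\alpha(\mathbb R)$. It is therefore at most $2\varepsilon\alpha(\mathbb R)$ with probability at least $1/2$.

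On both events, $|\int f\,d(\Gamma-H^\circ)|\le DNR^2\varepsilon$. Taking $f=1$ controls $\Gamma(\mathbb R)$. Since $|\int f\,dH^\circ|\le2R^2$, normalizing gives the result. ∎

On the event of the lemma,
$$|s(H)-s(H^\circ)|+\sup_{s\ge s_-}\|\phi_s*(H-H^\circ)\|_1\le KNR^5\varepsilon. \tag{A.1}$$
For the second term, apply the lemma to multiples of $\phi_s*f_0$ with $|f_0|\le1$.

**Proof of Theorem 1**

*Identification.* Let $(\beta,\tilde\gamma,s,H)$, not necessarily satisfying (2.1), give the law $P_*$, and let $H$ have finite variance. For almost every $z$, the functions $u_\theta(\cdot,z)$ and $u_*(\cdot,z)$ agree on $(-\infty,\tau)$. By analyticity they agree on $\mathbb R$. Their integrals give $\tilde\gamma=\tilde\gamma_*$, and their first moments then give $\beta=\beta_*$, both by (A1). Hence $\phi_s*H=g_*$ and
$$s+\operatorname{Var}(H)=(k_0+1)s_* .$$
If $\operatorname{Var}(H)\le k_0s$, then $s\ge s_*$, and characteristic functions give $H*N(0,s-s_*)=H_*$. If $\operatorname{Var}(H)=k_0s$, then $s=s_*$ and $H=H_*$.

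*Support.* Approximate $H_*$ by finitely supported distributions, weakly and in the first two moments. By Lemma A.1 and (A.1), for each $\eta>0$ the prior charges the set where $\delta(\theta)<\eta$ and $|\int\mu\,dH|\le K$.

On this set, Jensen's inequality gives $\log g_\theta(y)\ge-K(1+y^2)$. The likelihood of a censored observation is at least $1-p(\tilde\gamma,z)\ge c$. Thus
$$\log(dP_*/dP_\theta)\le K(1+\Delta\log^2X),$$
and the right side is $P_*$-integrable. By dominated convergence, applied to the positive part, the Kullback–Leibler divergence tends to zero along any such sequence with $\delta(\theta)\to0$. So $\theta_*$ is in the Kullback–Leibler support. By the theorem of Schwartz (1965), every weak neighborhood of $P_*$ then has posterior probability tending to one almost surely.

*Convergence.* It remains to show that any sequence $\theta_j$ with $P_{\theta_j}\to P_*$ weakly has a subsequence converging to a point of $\{(\beta_*,\tilde\gamma_*)\}\times\mathcal S$. The variances of $H_j$ are bounded. So are the means. Otherwise $P_{\theta_j}\{\Delta=1,\ \tau-1<\log X<\tau\}\to0$ along a subsequence, which contradicts the portmanteau theorem.

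A subsequence therefore converges to some $(\beta,\tilde\gamma,s,H)$, with $\operatorname{Var}(H)\le k_0s$ by Fatou's lemma. By Scheffé's theorem the error densities converge in $L_1$, so the limit gives the law $P_*$. The identification step completes the proof. ∎

**Proof of Proposition 2.1**

Here $\operatorname{Var}(H)<k_0s$. Let $m$ be the mean of $H$. The distribution $(1-w)H+w\delta_{m+R}$ has variance
$$(1-w)\operatorname{Var}(H)+w(1-w)R^2. \tag{A.2}$$
For large $R$, this equals $k_0s$ for some $0<w\le4k_0s/R^2$. Together with $(\beta_*,\tilde\gamma_*)$, it defines a parameter $\theta_R$ with error variance $(k_0+1)s$ and $\delta(\theta_R)\le2w$.

Truncate the loss at $(k_0+1)(s-s_*)$. The truncated losses at $\theta_*$ and $\theta_R$ sum to at least this amount, and $P^n_{\theta_R}\to P^n_*$ in total variation as $R\to\infty$. The bound follows. ∎

## B Prior Mass near the Truth

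From now on we assume (2.3) and either (N) or (S). Put
$$\mathcal B_n=\{\theta:\delta(\theta)\le n^{-3}\},\qquad b_n=-\log\Pi(\mathcal B_n).$$

**Lemma B.1.** *(i) $b_n\le K\lambda(\log n)$.*

*(ii) $b_n\le D\lambda(\log n)+K\psi\{r(4\log n)\}$. The first term can be replaced by $o\{\lambda(\log n)\}$ if the integral in (2.3) is finite for all $v$. It can be replaced by $K\log n$ if $Q$ has finite support.*

**Proof of Lemma B.1**

Suppose that $\theta^\circ=(\beta_*,\tilde\gamma^\circ,H^\circ)$ satisfies $\delta(\theta^\circ)=O(n^{-4})$, that $H^\circ$ has $N\le n$ atoms $\mu_i\in[-n^5,n^5]$, and that $\tilde\gamma^\circ$ and $s(H^\circ)$ converge to interior points of their ranges. Apply Lemma A.1 and (A.1) with $\varepsilon=n^{-31}$, and take $(\beta,\tilde\gamma)$ within $n^{-4}$ of $(\beta_*,\tilde\gamma^\circ)$. The resulting parameters lie in $\mathcal B_n$, so
$$b_n\le DN\log n+\sum_i\psi(|\mu_i|+1)+K\log n. \tag{B.1}$$

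We construct $H^\circ$ by moment matching, as in Ghosal and van der Vaart (2001). Fix $s>0$ and a distribution $F$ with $\int e^{\mu^2/v}dF<\infty$. Let $F'$ be $F$ conditioned on $[-M,M]$, where $M^2=6v\log n$. Then $F'$ differs from $F$ by $O(n^{-5})$ in total variation and in its first two moments.

By Carathéodory's theorem, some $F_n$ with at most $N=\lceil\zeta\log n\rceil$ atoms in $[-M,M]$ has the same first $N-1$ moments as $F'$. The Hermite expansion of $\phi_s(y-\mu)/\phi_s(y)$ gives
$$\|\phi_s*(F_n-F')\|_1\le2\sum_{j\ge N}\frac{(M^2/s)^{j/2}}{\sqrt{j!}}\le2\sum_{j\ge N}\Big(\frac{6ev}{s\zeta}\Big)^{j/2}.$$
This is $O(n^{-5})$ if $\zeta\log\{s\zeta/(6ev)\}\ge10$. Such a $\zeta$ depends only on $v/s$, and it can be taken arbitrarily small when $v$ is small.

For (i), take $F=H_*$, $s=s_*$, $H^\circ=F_n$ and $\tilde\gamma^\circ=\tilde\gamma_*$ in (B.1).

For (ii), let $Q_n$ be the approximation of $F=Q$ at $s=s_0$, or $Q$ itself if its support is finite. Let $m_n$ be the mean of $Q_n$, and put $R=K_1r(4\log n)$ for a large constant $K_1\ge2$. By (A.2), there is $w=O(R^{-2})$ such that
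$$H^\circ=(1-w)Q_n+w\delta_{m_n+R}$$
has $s(H^\circ)=s_0$.

Under (N), take $\tilde\gamma^\circ=\tilde\gamma_*$. Then $w=O(n^{-8})$, so $\delta(\theta^\circ)=O(n^{-4})$.

Under (S), take $\tilde\gamma^\circ=\tilde\gamma\{1/(1-w)\}$. Then
$$\delta(\theta^\circ)\le O(n^{-5})+2w\big[G(R/2)+P\{N(0,s_0)\le K-R/2\}\big].$$
If $r(4\log n)=n^4$, then again $w=O(n^{-8})$. Otherwise $R/2>\ell(4\log n)$ and $R\ge2K_1\sqrt{\log n}$, so the bracket is $O(n^{-4})$ for large $K_1$.

In each case (B.1) applies. The remote atom contributes at most $K\log n+K\psi\{r(4\log n)\}$. The other atoms contribute at most $N\{D\log n+\psi(M+1)\}$, or $K\log n$ when $Q_n=Q$. This gives all three forms of (ii), the second by letting $v$ and $\zeta$ be small. ∎

Let $a=1/(12d+24)$, and define
$$\mathcal C_n=\Big\{\theta:\ E\int_{|y|\le n^a}|u_\theta-u_*|(y,Z)\,G(y)\,dy\le n^{-a}\Big\}.$$

**Lemma B.2.** *Almost surely, $\Pi(\mathcal C_n\mid O)\to1$. For any nonrandom measurable sets $\mathcal A_n$, almost surely for all large $n$,*
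$$\Pi(\mathcal A_n\mid O)\le2n^2e^{b_n}\Pi(\mathcal A_n). \tag{B.2}$$

**Proof of Lemma B.2**

Let $L_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta_*$. We bound the denominator of the posterior as in Le Cam (1973). The prior average of $P_\theta^n$ over $\mathcal B_n$ is within $n^{-2}$ of $P_*^n$ in total variation. Hence $\int L_n\,d\Pi\ge e^{-b_n}/2$ except with probability at most $2n^{-2}$. By Markov's inequality, $\int_{\mathcal A_n}L_n\,d\Pi\le n^2\Pi(\mathcal A_n)$ except with probability at most $n^{-2}$. The Borel–Cantelli lemma gives (B.2).

Partition the product of $[-n^a,n^a]$ and a cube containing $Z$ into at most $Kn^{(3d+4)a}$ boxes of side at most $n^{-3a}$. For a box $B$, write $P_\theta[B]=P_\theta\{\Delta=1,(\log X,Z)\in B\}$. By the Lipschitz property, the quantity defining $\mathcal C_n$ is at most
$$\sum_B\big|P_\theta[B]-P_*[B]\big|+Kn^{-2a}.$$
Since $(3d+5)a<1/4$, each $\theta\notin\mathcal C_n$ has a box with $|P_\theta[B]-P_*[B]|\ge2n^{-1/4}$.

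Reject $\theta_*$ if some empirical frequency differs from $P_*[B]$ by more than $n^{-1/4}$. By Hoeffding's inequality, both error probabilities are at most $Kne^{-2\sqrt n}$, uniformly outside $\mathcal C_n$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, eventually
$$\Pi(\mathcal C_n^c\mid O)\le Kn^3e^{b_n-2\sqrt n}.$$
This tends to zero by Lemma B.1(i). ∎

Put $e_\theta(z)=\int_{-n^a}^\tau|u_\theta-u_*|(y,z)\,dy$. Then $e_\theta\le2$, and $Ee_\theta(Z)\le Kn^{-a}$ on $\mathcal C_n$.

**Lemma B.3.** *There is an absolute constant $h\in(0,1/2)$ such that the following holds. If $s_-\le v\le\min(s,s_0)$ and $[y_0-3\rho,y_0-2\rho]\subset[-n^a,\tau]$, then for complex $y$ with $|y-y_0|\le\rho$,*
$$|u_\theta(y,z)-u_*(y,z)|\le Ke_\theta(z)^h\exp\{9\rho^2/(2v)\}.$$

**Proof of Lemma B.3**

The difference is entire in $y$ and bounded by $K\exp\{(\operatorname{Im}y)^2/(2v)\}$. It is bounded and Lipschitz on the real line, so it is at most $K\sqrt{e_\theta(z)}$ on $[-n^a,\tau]$.

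Consider the disc $|y-y_0|<3\rho$ slit along $[y_0-3\rho,y_0-2\rho]$. By scaling and compactness, the harmonic measure of the slit is at least an absolute constant $2h$ on $|y-y_0|\le\rho$. By the two-constants theorem (Ransford, 1995), an analytic function bounded by $M_2$ on this domain and by $M_1\le M_2$ on the slit is bounded by $M_2(M_1/M_2)^{2h}$ on $|y-y_0|\le\rho$. The claim follows. ∎

The next lemma is the central estimate.

**Lemma B.4.** *For each $\eta\in(0,s_0)$ there is $c_\eta>0$, not depending on $k_0$ or $\pi$, such that for every $s_1\in(0,s_0-\eta]$ and all large $n$,*
$$\Pi(\mathcal C_n\cap\{s\le s_1\})\le\exp\{-c_\eta s_1^{-1/2}\lambda(\log n)\}.$$

**Proof of Lemma B.4**

Let $J=\lfloor c_1\log n\rfloor$ and $\varepsilon=n^{-ah/2}$. We use a large integer $q$, a small constant $c_1$ and a large constant $A\ge2$. They are chosen in that order, and none depends on $k_0$ or $\pi$.

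*Step 1: reduction to a fixed target.* For $\theta\in\mathcal C_n$ with $s\le s_1$, choose $z$ with $e_\theta(z)\le Kn^{-a}$. Apply Lemma B.3 with $v=s$, $\rho=\sqrt{sJ}$ and center $y_0+\beta^\top z$. If $1\le\Gamma(\mathbb R)\le2$, we obtain
$$|\phi_s*\Gamma(y)-\kappa g_*(y-m)|\le Ke^{9J/2}n^{-ah} \tag{B.3}$$
for all $y=y_0+\sqrt{sJ}\,\zeta$ with $y_0\in[-2\sqrt J,0]$ and complex $|\zeta|\le1$. Here
$$\kappa=\Gamma(\mathbb R)\,\frac{p(\tilde\gamma_*,z)}{p(\tilde\gamma,z)},\qquad m=(\beta_*-\beta)^\top z$$
range over fixed compact subsets of $(0,\infty)$ and $\mathbb R$.

For fixed $\Gamma$, $y_0$ and $\zeta$, the left side of (B.3) is Lipschitz in $(s,\kappa,m)$ with constant $KJe^{J/2}$. After enlarging $K$, we may therefore take $(s,\kappa,m)$ in a grid of mesh $1/n$, which has $O(n^3)$ points.

The density $d\Pi/d\mathrm{DP}_\alpha$ is bounded. The event $1\le\Gamma(\mathbb R)\le2$ has positive probability and is independent of $H$. So, up to a factor $Kn^3$, it suffices to bound the probability of
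$$\mathcal E=\{\Gamma(\mathbb R)\le2\ \text{and (B.3) holds}\}$$
at one grid point. At that point $\kappa g_*(\cdot-m)=\phi_s*F$, where $F=\kappa\,Q*N(m,s_0-s)$.

*Step 2: independent windows.* For a center $y_0$, write $x=(\mu-y_0)/\sqrt{sJ}$.

- If $A\sqrt s>1$, use the single window $I=\mathbb R$ with center $y_0=0$.
- If $A\sqrt s\le1$, use the centers $y_0=-\sqrt J-lA\sqrt{sJ}$, for integers $0\le l<1/(A\sqrt s)$, and the disjoint windows $I=\{|x|<A/2\}$.

In both cases there are at least $1/(A\sqrt{s_1})$ windows, and
$$\mu\in I,\ |x|\ge1\quad\Longrightarrow\quad|\mu|\ge\sqrt J/A. \tag{B.4}$$

Let $\Gamma_I$ be the restriction of $\Gamma$ to $I$. We have
$$\sqrt{2\pi s}\,\phi_s(y-\mu)=e^{-J\zeta^2/2}\,e^{J\zeta x-Jx^2/2}.$$
Outside $I$, the last factor has modulus at most $e^{J(A/2-A^2/8)}$, which is at most $n^{-ah}$ for large $A$. Hence, on $\mathcal E$,
$$\Big|\int e^{J\zeta x-Jx^2/2}\,d(\Gamma_I-F)\Big|\le e^{6J}n^{-ah},\qquad|\zeta|\le1 .$$
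For $j\le(2q+2)J$ we have $j!J^{-j}\le(2q+2)^{(2q+2)J}$. For small $c_1$, Cauchy's estimate therefore gives
$$\Big|\int x^je^{-Jx^2/2}\,d(\Gamma_I-F)\Big|\le\varepsilon,\qquad0\le j\le(2q+2)J. \tag{B.5}$$
Let $\mathcal E_I$ be the event that $\Gamma(I)\le2$ and (B.5) holds. These events are independent, and each contains $\mathcal E$.

*Step 3: a determinant is large on $\mathcal E_I$.* Let $\omega(x)=x^{2qJ}(x^2-1)$. Let $P$ be a real polynomial of degree less than $J$ whose coefficient vector has Euclidean norm one.

The first $J$ orthonormal Legendre polynomials of $[2,3]$ have coefficients bounded by $D^J$. Expanding $P$ in them gives $\int_2^3P^2dx\ge e^{-DJ}$. Since $s_0-s\ge\eta$ and $|y_0|\le2\sqrt J$, the density of $F$ in the variable $x$ is at least $e^{-DJ}$ on $[2,3]$. Neither constant depends on $q$, $c_1$ or $A$.

Also $\omega P^2\ge-J$ on $[-1,1]$, and $\omega\ge0$ elsewhere. For large $q$ it follows that
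$$\int\omega P^2e^{-Jx^2/2}\,dF\ge4^{qJ}e^{-DJ}-KJ\ge2 .$$
The polynomial $\omega P^2$ has degree at most $(2q+2)J$, and the absolute values of its coefficients sum to at most $2J$. Write $\omega_+=\max(\omega,0)$. By (B.5), on $\mathcal E_I$,
$$\int\omega_+P^2e^{-Jx^2/2}\,d\Gamma_I\ge2-2J\varepsilon\ge1 .$$
Thus, on $\mathcal E_I$, all eigenvalues of the Hankel matrix
$$\mathsf M=\Big(\int x^{i+j}\omega_+(x)e^{-Jx^2/2}\,d\Gamma_I\Big)_{0\le i,j<J}$$
are at least one. Consequently $\Pr(\mathcal E_I)\le E(1_{\mathcal E_I}\det\mathsf M)$.

*Step 4: the expected determinant is small.* Let $V=\prod_{i<j}(x_j-x_i)$. Andréief's identity gives
$$\det\mathsf M=\frac1{J!}\int V^2\prod_{i=1}^J\omega_+(x_i)e^{-Jx_i^2/2}\,\Gamma_I(d\mu_i).$$
Only tuples of distinct atoms contribute. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) computes the expectation of a nonnegative sum over such tuples by adding $J$ points to the process and integrating them against $\nu^{\otimes J}$. The weights of the added atoms cancel the factors $w^{-1}$ in $\nu$. Using $e^{-w}\le1$, we get
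$$\Pr(\mathcal E_I)\le\int_{I^J}V^2\,E\{\operatorname{vol}(\mathcal W)\}\prod_{i=1}^J\omega_+(x_i)e^{-Jx_i^2/2}\,\alpha(d\mu_i),$$
where
$$\mathcal W=\Big\{w\in(0,\infty)^J:\ \Gamma_I+\sum_iw_i\delta_{\mu_i}\in\mathcal E_I\Big\}.$$

We have two bounds on the volume of $\mathcal W$. First, $\mathcal W\subset(0,2]^J$. Second, by (B.5), the linear map
$$w\mapsto\Big(\sum_iw_ix_i^je^{-Jx_i^2/2}\Big)_{0\le j<J}$$
sends $\mathcal W$ into a cube of side $2\varepsilon$, and its determinant is $V\prod_ie^{-Jx_i^2/2}$. The geometric mean of the two bounds gives
$$\operatorname{vol}(\mathcal W)\le2^J\varepsilon^{J/2}|V|^{-1/2}\prod_ie^{Jx_i^2/4}.$$
Since $|x_i-x_j|\le(1+|x_i|)(1+|x_j|)$, we have $|V|^{3/2}\le\prod_i(1+|x_i|)^{2J}$. By (B.4) and the monotonicity of $\psi$,
$$\Pr(\mathcal E_I)\le\Big[2\varepsilon^{1/2}\alpha_0e^{-\psi(\sqrt J/A)}\sqrt{s_0J}\int(1+|x|)^{(2q+4)J}e^{-Jx^2/4}dx\Big]^J\le\Big[D^J\varepsilon^{1/2}e^{-\psi(\sqrt J/A)}\Big]^J .$$
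This $D$ does not depend on $c_1$ or $A$. For small $c_1$ we have $D^J\varepsilon^{1/2}\le n^{-ab}$ with $b=h/8$. Hence $\Pr(\mathcal E_I)\le e^{-c_2\lambda(\log n)}$, where $c_2$ does not depend on $k_0$ or $\pi$.

Multiplying over the windows and absorbing the factor $Kn^3$ proves the lemma with $c_\eta=c_2/(2A)$. ∎

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2(b) and (c)**

Under the hypothesis of (b), Lemma B.1(ii) gives $b_n\le D\lambda(\log n)$. Take $\eta=s_0/2$, and choose $s_1\le s_0/2$ so that $c_\eta s_1^{-1/2}\ge D+1$. Lemmas B.2 and B.4 give $\Pi(s\le s_1\mid O)\to0$ almost surely. This proves (b).

In (c) we have $b_n=o\{\lambda(\log n)\}$. The same lemmas give $\Pi(s\le s_0-\eta\mid O)\to0$ for every $\eta\in(0,s_0)$. The moment condition prevents $Q$ from having a normal factor, so
$$\mathcal S=\{(s,\,Q*N(0,s_0-s)):\ s_*\le s\le s_0\}.$$
Theorem 1 now shows that the posterior of $(s,H)$ converges to $(s_0,Q)$. ∎

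For the remaining results we show that any excess variance must come from remote mass.

**Lemma C.1.** *There are $c_0,c>0$ such that, with $W=\sqrt{c_0\log n}$ and $\kappa_\theta=\int_{|y|\le W/8}g_\theta$, uniformly on $\mathcal C_n$,*
$$E|\kappa_\theta\,p(\tilde\gamma,Z)-p(\tilde\gamma_*,Z)|\le n^{-c},\qquad H(|\mu|>W/4)\le2(1-\kappa_\theta), \tag{C.1}$$
$$\sigma_\epsilon^2\le\sigma^2_{\epsilon*}+K|\tilde\gamma-\tilde\gamma_*|+K\int_{|\mu|>W/4}\mu^2\,dH+o(1). \tag{C.2}$$

**Proof of Lemma C.1**

Apply Lemma B.3 with $v=s_-$, $y_0=0$ and $\rho=W$, and then Jensen's inequality. For small $c_0$ this gives
$$E\sup_{|y|\le W}|u_\theta-u_*|(y,Z)\le n^{-ah/2}.$$
Since $g_*$ is sub-Gaussian, its mass outside $[-W/10,W/10]$ is at most a negative power of $n$. Integrating $u_\theta-u_*$ over $|y-\beta^\top Z|\le W/8$ gives the first part of (C.1). The second part holds because a kernel centered at $|\mu|>W/4$ has at least half of its mass outside $[-W/8,W/8]$.

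Choose $z$ at which the supremum above is at most $n^{-ah/2}$. Then
$$g_\theta(y)\le\kappa\,g_*(y-m)+Kn^{-ah/2},\qquad|y|\le W/2,$$
where $m$ is bounded and $\kappa\le1+K|\tilde\gamma-\tilde\gamma_*|$. Let $\bar y$ be the mean of $g_*(\cdot-m)$, so that $\sigma^2_\epsilon\le\int(y-\bar y)^2g_\theta$.

The region $|y|\le W/2$ contributes at most $\kappa\sigma^2_{\epsilon*}+o(1)$ to this integral. On $|y|>W/2$, kernels with $|\mu|\le W/4$ contribute $o(1)$ uniformly. Each remaining kernel contributes at most $K\mu^2$. This proves (C.2). ∎

We also need a bound for the prior. The mean of $H$ under $\mathrm{DP}_\alpha$ is $\alpha/\alpha(\mathbb R)$. If $\psi(x)/\log x\to\infty$, Markov's inequality therefore gives
$$\Pi\Big(\int_{|\mu|>R}\mu^2\,dH>\eta\Big)\le K\eta^{-1}e^{-\psi(R)/2}. \tag{C.3}$$

**Proof of Theorem 2(a)**

Since $r(t)\le e^t$ and $\lambda(t)\ge t^2$, the hypothesis implies $\psi(x)/\log^2x\to\infty$. Let $R_n=r(c'\log n)/2$, where $c'>0$ is a small constant. Then $\psi(R_n)/\lambda(\log n)\to\infty$. By Lemma B.1(i), (B.2) and (C.3), for each $\eta>0$,
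$$\Pi\Big(\int_{|\mu|>R_n}\mu^2\,dH>\eta\ \Big|\ O\Big)\to0\quad\text{almost surely}. \tag{C.4}$$
We claim that, uniformly over $\theta\in\mathcal C_n$ with $\tilde\gamma$ in a fixed small neighborhood of $\tilde\gamma_*$,
$$R_n^2\,H(W/4<|\mu|\le R_n)\to0. \tag{C.5}$$
In both designs $R_n\le n^{c'}$.

*Design (N).* Write $p_*=p(\tilde\gamma_*,Z)$. At $(1,\tilde\gamma_*)$, the map $(\kappa,\tilde\gamma)\mapsto\kappa\,p(\tilde\gamma,Z)\in L_1$ has derivative
$$(t,v)\mapsto p_*\{t+(1-p_*)v^\top\tilde Z\}.$$
If this vanishes, then $t\{1+\exp(\tilde\gamma_*^\top\tilde Z)\}=-v^\top\tilde Z$. Condition (N) gives $t=0$, and (A1) then gives $v=0$. So the derivative is injective.

By (C.1), $\kappa_\theta$ is near 1 when $\tilde\gamma$ is near $\tilde\gamma_*$. Injectivity and (C.1) then give $1-\kappa_\theta\le Kn^{-c}$. Hence $H(|\mu|>W/4)\le Kn^{-c}$, and (C.5) holds if $2c'<c$.

*Design (S).* We may assume $R_n>W/4$. Take $c'<\min(a,c_0/16)$. Since $R_n\le\max\{\sqrt{c'\log n},\ \ell(c'\log n)\}$, we must have $R_n\le\ell(c'\log n)$. Hence $G\ge n^{-c'}$ on
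$$U=\{y:\ |y|\ge W/8,\ -2R_n\le y<R_n\}.$$
For $W/4<|\mu|\le R_n$, the set $U$ contains $[\mu-1,\mu)$. Since $\beta^\top Z$ is bounded,
$$K^{-1}n^{-c'}H(W/4<|\mu|\le R_n)\le E\int_Uu_\theta\,G\le n^{-a}+E\int_{|y|\ge W/8}u_*\le n^{-c},$$
where $c$ does not depend on $c'$. So (C.5) holds if $3c'<c$.

Combining (C.2), (C.4) and (C.5) with Lemma B.2 and the consistency of $\tilde\gamma$, we obtain $\Pi(s>s_*+\eta\mid O)\to0$ for every $\eta>0$. The points of $\mathcal S$ with $s$ near $s_*$ are $(s,Q*N(0,s_0-s))$, and they approach $(s_*,H_*)$. Theorem 1 completes the proof. ∎

**Proof of Theorem 3**

Each statement about $\theta$ below holds with posterior probability tending to one almost surely. By (C.1),
$$\xi(\theta)=(1-\kappa_\theta)\,E\,p(\tilde\gamma,Z)+O(n^{-c}),$$
and $E\,p(\tilde\gamma,Z)$ is bounded away from zero. It therefore suffices to bound $1-\kappa_\theta$.

The variance of $g_\theta$ is bounded. Its mean is also bounded, because $g_\theta$ is close to $g_*$ in $L_1$. Chebyshev's inequality gives $1-\kappa_\theta\le K/W^2$, which is the upper bound.

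By Theorem 2(c), $\sigma^2_\epsilon$ approaches $(k_0+1)s_0>\sigma^2_{\epsilon*}$. Hence (C.2) gives $\int_{|\mu|>W/4}\mu^2\,dH\ge2\eta$ for some fixed $\eta>0$. Choose $R_n$ such that
$$\psi(R_n)\ge2b_n+6\log n .$$
By (B.2) and (C.3), the region $|\mu|>R_n$ contributes at most $\eta$ to this integral. By (C.1),
$$1-\kappa_\theta\ge\tfrac12H(|\mu|>W/4)\ge\eta/(2R_n^2).$$
Since $\psi$ has positive index and $b_n$ is at most a power of $\log n$, we can take $R_n$ to be a power of $\log n$. This proves the first lower bound.

Under the additional conditions, Lemma B.1(ii) gives $b_n+\log n\le K\psi(\sqrt{\log n})$. By regular variation with positive index, we can then take $R_n$ to be a large constant multiple of $\sqrt{\log n}$. This gives $\xi(\theta)\ge c/\log n$. ∎
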